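# Doubly Robust Debiasing with O(1) Expected Clicks per User When One Matrix Is Low-Rank Above a Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-click conversion rate (CVR) models are fitted on clicked pairs and used on all pairs. Doubly robust (DR) estimators remove the resulting selection bias when the propensity scores or the imputed errors are accurate. If each user has a bounded expected number of clicks and only IDs are available, neither can in general be learned accurately. We prove that the bias can still be removed.

We consider independent clicks and labels, bounded losses, $N$ users and items in comparable numbers, and unknown propensities within constant factors of $1/N$. We construct one estimator, computable in polynomial time with high probability, that is consistent for the ideal loss under either of two conditions. The first is that the propensity matrix has bounded rank and its nonzero singular values exceed the Kesten–Stigum threshold by a fixed factor. The second is that the conversion matrix has bounded rank and satisfies an analogous spectral inequality. The other matrix needs no low-rank structure, and the estimator is not told which condition holds.

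In the worst case over these classes, the leading constant of neither threshold can be lowered. Under the first condition the error is $\exp(-\Omega(\log N/\log\log N))$, which is minimax optimal up to the constant in the exponent. We also show that no estimator on which each user has influence $O(1/N)$ is uniformly consistent.

CCS Concepts: • **Information systems** → **Recommender systems**

Additional Key Words and Phrases: Selection bias, double robustness, sparse data, Kesten–Stigum threshold

## 1 Introduction

A recommender system learns whether a user would buy an item only after the user clicks on it. Users choose what to click, so the loss of a CVR model on clicked pairs can differ greatly from its loss on all pairs. The latter is called the *ideal loss*, and estimating it is the basic task of debiased recommendation [18, 22].

The standard tool is the DR estimator [17, 22], which combines a propensity model with an imputation model. Pan et al. [16] identify sparse clicks as its main weakness. They propose the Batch-Adaptive DR (BADR) estimator, which normalizes each batch to limit the effect of small propensities. Their analysis, like earlier ones, takes the two models as given and concludes unbiasedness only when one of them is accurate.

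Sparsity also undermines that premise. Two of the datasets in [16] contain about 20 and 24 observations per user. If this number stays bounded as the platform grows, a user's embedding is always fitted to boundedly many observations, and a positive fraction of users never click. Neither model then becomes accurate, even when both are correctly specified. We therefore ask whether double robustness is possible at all under sparse data.

We show that it is, above a spectral threshold. A DR estimate depends on the two models only through certain averages over all pairs. These averages can be estimated by counting small trees in the click graph, even though the individual propensities and imputations cannot. The counts require only embeddings that are slightly better than a random guess.

Our contributions are as follows. They concern the sparse regime of Section 2.1, with independent observations, bounded losses, and propensities of order $1/N$.

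- We construct the Tree-Moment DR (TMDR) estimator. It is consistent if either the propensity matrix or the conversion matrix has bounded rank and satisfies a spectral condition (Theorem 3.1).
- We prove that the leading constant in each spectral condition cannot be lowered for any estimator (Theorem 4.1).
- Under the propensity condition, we determine the minimax error up to the constant in its exponent (Theorems 3.1 and 4.2).
- We prove that bounding each user's influence by $O(1/N)$ rules out uniform consistency (Theorem 4.2).

## 2 Preliminaries

This section states the model and the two conditions, and then recalls the existing estimators.

### 2.1 Problem Formulation

Let $\mathcal U$ and $\mathcal I$ be the users and items. Put $\mathcal D=\mathcal U\times\mathcal I$, $\mathcal V=\mathcal U\sqcup\mathcal I$ and $N=|\mathcal V|$. For an array $f$ on $\mathcal D$, write $\operatorname{av}(f)=|\mathcal D|^{-1}\sum_{u,i}f_{u,i}$. Products of arrays are entrywise.

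Each pair has a click indicator $o_{u,i}\sim\mathrm{Bernoulli}(p_{u,i})$ and a conversion label $y_{u,i}\in\{-1,1\}$ with mean $\mu_{u,i}$. All these variables are independent, and we observe only $o$ and $oy$. The *propensity matrix* $P=(p_{u,i})$ and the *conversion matrix* $\mu$ are fixed and unknown. They may be related in any way, which is the source of selection bias. Fixed labels are the special case $\mu_{u,i}=\pm1$.

Since labels are binary, the prediction error of a model $\theta$ has the form $e_{u,i}=\bar e_{u,i}+c_{u,i}y_{u,i}$, where the arrays $\bar e$ and $c$ are known and depend on $\theta$. We assume that the loss is bounded and scale it so that $|c_{u,i}|\le1$. Cross-entropy with bounded logits is an example. The target is

$$\mathcal L_{ideal}(\theta)=\operatorname{av}(\bar e+cy).$$

Fix an integer $L\ge10$ and a number $\gamma\in(0,1]$. The sparse regime is:

**(S)** $\min(|\mathcal U|,|\mathcal I|)\ge N/L$, and $1/L\le Np_{u,i}\le L$ for all pairs.

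Let $d$ be the largest singular value of $P$. Under (S), $L^{-2}\le d\le L$. If all users and items have the same expected number of clicks, that number is $d$.

Let $\sigma_+(\cdot)$ denote the smallest nonzero singular value, with $\sigma_+(0)=\infty$. Let $\mu^\circ$ be $\mu$ with its rows and columns centered, and let $p_{\min}=\min p_{u,i}$. Our two conditions are:

**(P)** $\operatorname{rank}P\le L$ and $\sigma_+(P)\ge(1+\gamma)\sqrt d$.

**(C)** $\mu_{u,i}=\alpha_u^\top\alpha_i$ for vectors $\alpha_v\in\mathbb R^L$ with $|\alpha_v|^2\le R\le L$, and
$$p_{\min}\,\sigma_+(\mu^\circ)\ge(1+\gamma)(1+R)\sqrt d .$$

The level $\sqrt d$ is the Kesten–Stigum threshold [2, 9]. Condition (P) places no restriction on $\mu$. Condition (C) involves $P$ only through $p_{\min}$ and $d$.

For example, take $n$ users, $n$ items, and arbitrary propensities in $[D/n,\,qD/n]$. If $\sigma_+(\mu^\circ)\ge sn$, the inequality in (C) holds once $D\ge(1+\gamma)^2(1+R)^2q/s^2$. This number of clicks does not grow with $n$.

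### 2.2 Existing Estimators

Given learned propensities $\hat p$ and imputed errors $\hat e$, the DR estimator is

$$\mathcal L_{DR}=\operatorname{av}\big(\hat e+o(e-\hat e)/\hat p\big).$$

Setting $\hat e=0$ gives inverse propensity scoring. If $\hat p$ and $\hat e$ are fixed, the bias is

$$\operatorname{av}\big((p/\hat p-1)(\mathbb Ee-\hat e)\big).\tag{1}$$

BADR [16] sums the DR terms within each batch and divides by that batch's total of $o/\hat p$.

## 3 Method

We first explain why fitted models do not suffice. We then define TMDR, state its guarantee, and prove it.

### 3.1 Motivation

Take $n$ users and $n$ items with

$$p_{u,i}=D_u/n,\quad D_u\in[4,5],\qquad \mu_{u,i}=y_u\in\{-1,1\}.\tag{2}$$

These instances satisfy (S), (P) and (C), because $P$ has rank one, $d\ge4$ and $\mu^\circ=0$. Draw all $D_u\in\{4,5\}$ and $y_u$ independently and uniformly. A constant fraction of users have no clicks, and for these users both parameters remain uncertain given the data. So neither $NP$ nor $\mu$ can be estimated consistently in mean square.

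We will apply the identity (1) to two models that are accurate but *unobserved*. They are built from features such as "the expected sum of an embedding over the items that $u$ clicks." One user's clicks give only a noisy estimate of such a feature. However, summing over *distinct* clicks gives nearly unbiased estimates of its powers, and averaging over users removes the noise.

### 3.2 TMDR Estimator

Let $C_0$ be a sufficiently large absolute constant, and set

$$\ell=\Big\lfloor\frac{\log N}{C_0\log\log N}\Big\rfloor,\qquad \varepsilon=\frac1{\log N},\qquad\tau=e^{-\sqrt{\log N}},\qquad\lambda=N^{-1/20}.$$

The estimator does not use $L$, $\gamma$ or the ranks.

**Step 1: batches.** Assign each click independently to one of four batches, with probabilities $\pi_1=1-3\varepsilon$ and $\pi_2=\pi_3=\pi_4=\varepsilon$. For a *color* $k\in\{0,1\}$, let $A_k^{(b)}$ be the symmetric $N\times N$ matrix with entry $y_{u,i}^k/\pi_b$ at each click $(u,i)$ of batch $b$, and zeros elsewhere. Denote its mean by $P_k$. Thus $P_0(u,i)=p_{u,i}$ and $P_1(u,i)=p_{u,i}\mu_{u,i}$.

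**Step 2: a small subspace.** Put each vertex of $\mathcal V$ in a seed set $\mathcal S$ independently with probability $\tau^2$. Define

$$F_k(v,s)=\sum\prod_{j=1}^{\ell}A_k^{(1)}(v_{j-1},v_j),$$

where the sum is over sequences of distinct vertices $v=v_0,\dots,v_\ell=s$. Let $W$ be the orthogonal projector onto the span of the vectors $F_k(\cdot,s)$ with $s\in\mathcal S$ and $k\in\{0,1\}$. Obtain $T$ from $W$ by zeroing every column $v$ with $W(v,v)>\tau$.

**Step 3: weak embeddings.** Let $\xi_{k,1},\xi_{k,2},\dots$ be orthonormal right singular vectors of

$$\hat B_k=TA_k^{(2)}A_k^{(3)}T^\top,$$

in decreasing order of singular value. Put $h_{k,j}=\sqrt N\,T^\top\xi_{k,j}$. For $1\le j\le J\le\ell$, let $z_{k,j,J}$ be $h_{k,j}/J$ clipped entrywise to $[-1,1]$. We call these vectors, together with the indicator $1_{\mathcal U}$, the *marks*.

**Step 4: tree moments.** A *pattern* $t$ is a rooted tree with a color $k(e)$ on each edge and a possibly empty multiset of marks on each vertex. Its *size* is its number of edges plus its number of marks. Its *tree function* is

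$$f_t(v)=\sum_{\varphi:\ \mathrm{root}\mapsto v}\ \prod_{\text{edges }e}P_{k(e)}(\varphi(e))\prod_{\text{marks }z\text{ at }w}z(\varphi(w)),\tag{3}$$

where $\varphi$ ranges over all maps from the vertices of $t$ to $\mathcal V$. Gluing two patterns at their roots, written $t_1t_2$, multiplies their tree functions. Attaching a new root by an edge of color $k$ applies $P_k$. Also $|f_t|\le L^{\mathrm{size}(t)}$.

Let $\mathcal T$ be the set of patterns of size at most $\ell$. The unobserved feature vector of a pair is

$$x_{u,i}=\big(f_t(u)f_{t'}(i)\big)_{t,t'\in\mathcal T}.$$

To estimate it, replace $P_k$ by $A_k^{(4)}$ in the product in (3). Sum this product over all *injective* maps from $t\sqcup t'$ to $\mathcal V$ that send the two roots to $u$ and $i$, and call the result $n_{u,i}(t,t')$.

Let $\hat x_{u,i}$ be the vector with entries $n_{u,i}(t,t')$. Let $\hat X_{u,i}$ be the matrix whose entry at $((t_1,t_1'),(t_2,t_2'))$ is $n_{u,i}(t_1t_2,t_1't_2')$. For an array $c$, define

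$$\hat{\mathbf a}(c)=\operatorname{av}(c\hat x),\qquad \hat{\mathbf b}(c)=\operatorname{av}(cNA_1^{(4)}\hat x),\qquad \hat{\mathbf G}(c)=\operatorname{av}(cNA_0^{(4)}\hat X).$$

**Step 5: the estimate.** Using a pseudoinverse if necessary, put

$$\hat\omega=(\hat{\mathbf G}(1)+\lambda I)^{-1}\hat{\mathbf a}(1),\qquad\hat\beta=(\hat{\mathbf G}(1)+\lambda I)^{-1}\hat{\mathbf b}(1),$$

$$\mathcal L_{TMDR}(\theta)=\operatorname{av}(\bar e)+\hat{\mathbf a}(c)^\top\hat\beta+\hat{\mathbf b}(c)^\top\hat\omega-\hat\omega^\top\hat{\mathbf G}(c)\hat\beta.\tag{4}$$

The last three terms are linear in $c$. Hence (4) equals $\operatorname{av}(\bar e+c\tilde y)$ for one matrix of pseudo-labels $\tilde y$ that serves every model.

Under (S), all degrees in the click graph are at most $\log N$ with high probability. On that event, enumerating all paths, patterns and embeddings takes $N^2(\log N)^{O(\ell)}$ operations. The total running time is then polynomial.

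### 3.3 Theoretical Analysis

**Theorem 3.1 (Double Robustness Under Sparse Data).** *Fix $L$ and $\gamma$. Consider any sequence of instances with $N\to\infty$, each satisfying (S) and at least one of (P) and (C). Let $\Theta_N$ be a nonrandom set of at most $N^{1/4}$ prediction models with $|c_{u,i}|\le1$. Then*

$$\mathrm{Err}_N:=\max_{\theta\in\Theta_N}\big|\mathcal L_{TMDR}(\theta)-\mathcal L_{ideal}(\theta)\big|\longrightarrow0\quad\text{in probability.}$$

*If every instance satisfies (P), then $\mathrm{Err}_N\le\exp(-\ell/(3L^2))$ with probability tending to one.*

Since the sequence is arbitrary, both conclusions are uniform over their classes.

**Corollary 3.2 (Generalization Error Bound).** *In the setting of Theorem 3.1, let $\hat\theta$ minimize $\mathcal L_{TMDR}$ over $\Theta_N$. Then $\mathcal L_{ideal}(\hat\theta)-\min_{\Theta_N}\mathcal L_{ideal}\le2\,\mathrm{Err}_N$, which tends to zero in probability.*

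The corollary follows by applying the error bound at $\hat\theta$ and at the ideal minimizer. The proof of the theorem occupies the rest of Section 3.

*Conventions.* Throughout, $N$ is sufficiently large, and "with high probability" means with probability tending to one. We use $|\cdot|$ for the Euclidean norm. For functions on $\mathcal V$, we put $\langle f,g\rangle=N^{-1}\sum_vf(v)g(v)$ and $\|f\|^2=\langle f,f\rangle$.

The symbol $\Gamma$ denotes a factor bounded by $(\log N)^{C\ell}$, where $C$ is an absolute constant that may change between occurrences. It absorbs $L^{O(\ell)}$, $\ell^{O(\ell)}$, $\varepsilon^{-O(\ell)}$, $\tau^{-4}$ and $|\mathcal T|$. We choose $C_0$ so that each of the finitely many such factors below is at most $N^{1/100}$.

*Two reductions.* First, $\operatorname{av}(cy)$ has mean $\operatorname{av}(c\mu)$ and variance at most $L^2/N^2$. With high probability, therefore,

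$$\max_{\theta\in\Theta_N}|\operatorname{av}(cy)-\operatorname{av}(c\mu)|\le N^{-1/2}.\tag{5}$$

So it suffices to estimate $\operatorname{av}(\bar e+c\mu)$.

Second, we may treat the four batches as independent. Consider the law under which each pair enters each batch $b$ independently with probability $\pi_bp_{u,i}$, with a fresh label each time. The likelihood ratio of the true law to this law is a product over pairs. An unclicked pair contributes $(1-p)/\prod_b(1-\pi_bp)\le1$, and a clicked pair contributes at most $1/(1-p)$.

Under the true law there are at most $LN$ clicks with high probability, and on this event the ratio is at most $e^{2L^2}$. Thus any event of vanishing probability under the independent law has vanishing probability under the true law. We use the independent law until the end of the proof.

**Lemma 3.3 (Forest Counts).** *Let $H$ be an edge-colored forest with at most $6\ell$ vertices and $q$ components. Let $g$ be a nonrandom function on the maps $\varphi:V(H)\to\mathcal V$, with $|g|\le\Gamma$. Put*

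$$Y=\sum_{\varphi\text{ injective}}Y_\varphi,\qquad Y_\varphi=g(\varphi)\prod_eA^{(b)}_{k(e)}(\varphi(e)).$$

*Then:*

*(a) $\mathbb EY$ is within $\Gamma N^{q-1}$ of $\sum_{\text{all }\varphi}g(\varphi)\prod_eP_{k(e)}(\varphi(e))$.*

*(b) The sum of $\mathbb E|Y_\varphi Y_{\varphi'}|$ over pairs whose images together have $m$ vertices and $m'$ edges is at most $\Gamma N^{m-m'}$.*

*(c) $\operatorname{Var}Y\le\Gamma N^{2q-1}$.*

*The same statements hold if every $Y_\varphi$ is multiplied by $\tau^{-2}1\{\varphi(w)\in\mathcal S\}$ for one fixed vertex $w$ of $H$.*

*Proof.* Suppose $H$ has $h$ vertices, and hence $h-q$ edges. An injective map uses distinct pairs, so the expectation of $Y_\varphi$ factorizes. There are at most $h^2N^{h-1}$ noninjective maps, each contributing at most $\Gamma(L/N)^{h-q}$. This proves (a).

There are at most $\Gamma$ ways to identify vertices of two copies of $H$. An identification with $m$ vertices has at most $N^m$ realizations. Each matrix entry has modulus at most $1/\varepsilon$ and is nonzero with probability at most $L/N$. So each realization contributes at most $\Gamma(L/N)^{m'}$, which proves (b). The same bound holds for $|\mathbb EY_\varphi\,\mathbb EY_{\varphi'}|$.

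Maps with disjoint images give independent terms. For all other pairs the union has at most $2q-1$ components, so $m-m'\le2q-1$. This proves (c).

The seed factors have mean one, are bounded by $\Gamma$, and are independent across vertices and of the batches. They affect none of these arguments. □

Now put $K_{u,i}=Np_{u,i}$ and $\|f\|_K^2=\operatorname{av}(Kf^2)$. We measure how well the unobserved features approximate an array $f$ by

$$\mathcal E(f)=\min_v\big\{\|v^\top x-f\|_K^2+\lambda|v|^2\big\}.$$

Taking $v=0$ shows that $\mathcal E(1/K)\le L$ and $\mathcal E(\mu)\le L$.

**Lemma 3.4 (Product Bound).** *Under (S), with high probability,*

$$\max_{\theta\in\Theta_N}\big|\mathcal L_{TMDR}(\theta)-\operatorname{av}(\bar e+c\mu)\big|\le N^{-1/6}+\sqrt{\mathcal E(1/K)\,\mathcal E(\mu)}.$$

*Proof.* Condition on the marks, which are independent of batch 4. Define

$$\mathbf a(c)=\operatorname{av}(cx),\qquad\mathbf b(c)=\operatorname{av}(cK\mu x),\qquad\mathbf G(c)=\operatorname{av}(cKxx^\top).$$

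Each entry of $\hat{\mathbf a}(c)$ is $|\mathcal D|^{-1}$ times a forest count with $q=2$. Each entry of $\hat{\mathbf b}(c)$ or $\hat{\mathbf G}(c)$ is $N|\mathcal D|^{-1}$ times a count with $q=1$, because the edge $(u,i)$ joins the two roots. By Lemma 3.3, each entry estimates its counterpart above with bias and variance at most $\Gamma/N$.

There are at most $\Gamma N^{1/4}$ entries, including those for $c\equiv1$. By Chebyshev's inequality, all errors are at most $N^{-1/3}$, except with probability $\Gamma N^{-1/12}$.

On this event the errors in Euclidean and operator norm are at most $\Gamma N^{-1/3}\le\lambda/2$. Since $\mathbf G(1)\succeq0$, the inverses of $\mathbf G(1)+\lambda I$ and $\hat{\mathbf G}(1)+\lambda I$ have norm at most $2/\lambda$. They differ by at most $\Gamma\lambda^{-2}N^{-1/3}$. All the moments have norm at most $\Gamma$. Removing every hat in (4) therefore changes its value by at most $\Gamma\lambda^{-3}N^{-1/3}\le N^{-1/6}$.

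The resulting vectors $\omega$ and $\beta$ are the minimizers that define $\mathcal E(1/K)$ and $\mathcal E(\mu)$. Put $w=\omega^\top x$ and $m=\beta^\top x$. Without hats, (4) equals

$$\operatorname{av}\big(\bar e+cm+cKw(\mu-m)\big)=\operatorname{av}(\bar e+c\mu)+\operatorname{av}\big(cK(w-1/K)(\mu-m)\big).$$

The last term has modulus at most $\|w-1/K\|_K\|\mu-m\|_K$ by the Cauchy–Schwarz inequality. □

It remains to show that (P) makes $\mathcal E(1/K)$ small and that (C) makes $\mathcal E(\mu)$ small.

### 3.4 Weak Embeddings

Put $\vartheta=(1+\gamma/2)\sqrt d$. Let $E_k$ be the span of the eigenvectors of $P_k$ whose eigenvalues have modulus at least $\vartheta$. The next lemma says that the marks correlate with every direction in $E_k$. It uses no rank assumption.

**Lemma 3.5 (Relevance of the Marks).** *Assume (S). For each $\eta>0$ there are $J$ and $\kappa>0$, depending only on $\eta,L,\gamma$, such that for large $N$, with probability at least $1-\eta$,*

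$$\sum_{j=1}^J\langle z_{k,j,J},\phi\rangle^2\ge\kappa\|\phi\|^2\qquad\text{for all }\phi\in E_k,\ k\in\{0,1\}.\tag{6}$$

*Proof.* We have $\|P_k\|_F\le L$ and $\vartheta\ge1/L$, so $\dim E_k\le L^4$. Also $\|P_kf\|_\infty\le L\|f\|$. Hence unit eigenvectors in $E_k$ are bounded entrywise by $L^2$, and all unit vectors in $E_k$ by $L^4$.

*Part 1: $T$ retains a fixed fraction of each vector in $E_k$.* Let $(\phi_j)$ be an orthonormal eigenbasis of $E_k$, with eigenvalues $\nu_j$. The vectors

$$\hat\phi_j=\nu_j^{-\ell}\tau^{-2}\sum_{s\in\mathcal S}\phi_j(s)F_k(\cdot,s)$$

lie in the range of $W$. Apply Lemma 3.3(a) and (c) to a path, and use $P_k^\ell\phi_j=\nu_j^\ell\phi_j$. This gives

$$\langle\phi_{j'},\hat\phi_j\rangle=1\{j=j'\}+o_{\mathbb P}(1).\tag{7}$$

Next, $N\,\mathbb E\|\hat\phi_j\|^2$ is a sum over pairs of paths with the same starting vertex. Pairs whose union contains a cycle contribute at most $\Gamma$, by Lemma 3.3(b). In every other pair, the paths agree for their first $t$ steps and are disjoint afterwards.

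A shared edge contributes $P_0/\pi_1$, and an unshared edge contributes $P_k$. As in Lemma 3.3(a), dropping the requirement that vertices be distinct changes the total by at most $\Gamma$. For $t<\ell$, the resulting contribution is

$$\nu_j^{-2\ell}\sum_{v,w}(P_0/\pi_1)^t(v,w)\,(P_k^{\ell-t}\phi_j)(w)^2=\frac{N\langle1,P_0^t\phi_j^2\rangle}{(\pi_1\nu_j^2)^t}\le NL^2(1+\gamma)^{-t}.$$

Here we used $\|P_0\|_{op}=d$, $\|\phi_j^2\|\le L^2$, and $\pi_1\vartheta^2\ge(1+\gamma)d$ for large $N$.

For $t=\ell$ the paths share their seed, which adds a factor $\tau^{-2}$. Since $\ell/\sqrt{\log N}\to\infty$, we have $\tau^{-2}(1+\gamma)^{-\ell}\to0$. Therefore

$$\mathbb E\|\hat\phi_j\|^2\le L^2(1+\gamma)/\gamma+o(1).$$

By Markov's inequality, there is a constant $C_\eta$ such that $\sum_j\|\hat\phi_j\|^2\le C_\eta$ for both colors with probability at least $1-\eta/2$. For a unit vector $\phi=\sum a_j\phi_j$, put $\hat\phi=\sum a_j\hat\phi_j$. By (7), uniformly in $\phi$,

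$$1-o_{\mathbb P}(1)=\langle\phi,\hat\phi\rangle=\langle W\phi,\hat\phi\rangle\le\sqrt{C_\eta}\,\|W\phi\|.$$

With high probability $\operatorname{tr}W\le2|\mathcal S|\le4\tau^2N$, so at most $4\tau N$ columns are zeroed. Then $\|(W-T)\phi\|\le2L^4\sqrt\tau$. Consequently, with probability at least $1-\eta/2-o(1)$,

$$\|T\phi\|^2\ge\kappa_1:=1/(2C_\eta)\quad\text{for all unit }\phi\in E_k,\ k\in\{0,1\}.\tag{8}$$

*Part 2: $\hat B_k$ is close to $B_k=TP_k^2T^\top$.* We use the matrix Bernstein inequality [21, Theorem 1.6]. Suppose independent centered $N\times N$ matrices $Z_j$ have norm at most $r$, and both $\sum\mathbb EZ_jZ_j^\top$ and $\sum\mathbb EZ_j^\top Z_j$ have norm at most $\sigma^2$. Then

$$\mathbb P\Big(\Big\|\sum Z_j\Big\|_{op}\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{\sigma^2+rt/3}\Big).$$

Put $\rho=\log^2N$. Let $X$ and $Y$ be matrices independent of batch $b\in\{2,3\}$, with operator norms at most $\rho$ and with columns $X_v,Y_v$ of Euclidean norm at most $\rho\sqrt\tau$. Then

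$$X(A_k^{(b)}-P_k)Y^\top=\sum_{(u,i)\in\mathcal D}\zeta_{u,i}(X_uY_i^\top+X_iY_u^\top),$$

where the $\zeta_{u,i}$ are independent and centered, $|\zeta_{u,i}|\le2/\varepsilon$, and $\mathbb E\zeta_{u,i}^2\le L/(\varepsilon N)$.

Conditionally on $X$ and $Y$, we may take $r=4\rho^2\tau/\varepsilon$. The first variance matrix is at most $\frac{2L}{\varepsilon N}\sum_{v,w}|Y_w|^2X_vX_v^\top$, and the second is bounded symmetrically. So we may take $\sigma^2=2L\rho^4\tau/\varepsilon$. Both $r$ and $\sigma^2$ decay faster than every power of $1/\log N$. The sum therefore tends to zero in operator norm, in probability.

Apply this to the two terms of

$$\hat B_k-B_k=(TA_k^{(2)})(A_k^{(3)}-P_k)T^\top+T(A_k^{(2)}-P_k)(TP_k)^\top.$$

The hypotheses hold because $T$ is a contraction with column norms at most $\sqrt\tau$, and the absolute row sums of $P_k$ and $A_k^{(2)}$ are at most $\rho$ with high probability. Thus $\|\hat B_k-B_k\|_{op}=o_{\mathbb P}(1)$.

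*Part 3: finitely many marks suffice.* The matrix $B_k$ is positive semidefinite with trace at most $L^2$. Its $(J+1)$th singular value is thus at most $L^2/J$. Let $Q$ project onto the orthogonal complement of $\xi_{k,1},\dots,\xi_{k,J}$. Part 2 and Weyl's inequality give $\|B_kQ\|_{op}\le L^2/J+o_{\mathbb P}(1)$.

For a unit vector $\phi\in E_k$, we have $P_k^2\succeq\vartheta^2\phi\phi^\top/N$. Hence $\vartheta^2\|QT\phi\|^2\le\|QB_kQ\|_{op}$. On the event (8),

$$\sum_{j\le J}\langle h_{k,j},\phi\rangle^2=\|T\phi\|^2-\|QT\phi\|^2\ge\kappa_1-L^4/J-o_{\mathbb P}(1).$$

Finally, $|h_{k,j}-Jz_{k,j,J}|\le h_{k,j}^2/J$ entrywise, and $\|h_{k,j}\|\le1$. Replacing $h_{k,j}$ by $Jz_{k,j,J}$ changes each inner product by at most $L^4/J$. It changes the vector of $J$ inner products by at most $L^4/\sqrt J$. For a sufficiently large fixed $J$, this proves (6) with $\kappa=\kappa_1/(4J^2)$. □

### 3.5 Robustness Through the Propensity Matrix

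**Lemma 3.6.** *Assume (S), (P), and (6) with fixed $J$ and $\kappa$. For large $N$, $\mathcal E(1/K)\le2Le^{-\ell/L^2}$.*

*Proof.* The nonzero eigenvalues of $P_0$ are the nonzero singular values of $P$ and their negatives. By (P), $E_0$ is the whole range of $P_0$.

Write $z_j=z_{0,j,J}$. By (6), the map $\phi\mapsto(\langle z_j,\phi\rangle)_{j\le J}$ on $E_0$ is bounded below by $\sqrt\kappa$. Its adjoint is therefore onto. More precisely, every unit vector in $E_0$ is the projection onto $E_0$ of some $\sum a_jz_j$ with $|a|\le\kappa^{-1/2}$. For a unit eigenvector $\phi$ with eigenvalue $\nu\ne0$, this gives $\nu\phi=\sum_ja_jP_0z_j$.

Substitute into the spectral expansion $K_{u,i}=\sum\nu\,\phi(u)\phi(i)$. We obtain

$$K_{u,i}=\sum_{j,j'\le J}C_{jj'}\,(P_0z_j)(u)\,(P_0z_{j'})(i),$$

where $\sum|C_{jj'}|\le C_1$ for a constant $C_1$ independent of $N$. Each $P_0z_j$ is the tree function of a pattern of size two.

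Let $m=\lfloor\ell/2\rfloor$, and define entrywise

$$w=L^{-1}\sum_{t=0}^m(1-K/L)^t.$$

Expanding the powers shows that $w=v^\top x$ with $|v|\le(m+1)(1+C_1)^m=N^{o(1)}$. Moreover,

$$K(w-1/K)^2=(1-K/L)^{2m+2}/K\le Le^{-\ell/L^2}.$$

The penalty $\lambda|v|^2\le N^{-1/20+o(1)}$ is eventually smaller than the right side. □

### 3.6 Robustness Through the Conversion Matrix

Under (C), the matrix $P_1$ is a low-rank matrix multiplied entrywise by unknown weights. It need not have low rank, and its eigenvectors need not be those of $\mu$. We instead show that the part of $\mu$ missed by all tree functions satisfies a strict contraction, and so vanishes.

**Lemma 3.7.** *Consider a deterministic sequence of instances and marks with $N\to\infty$, satisfying (S), (C), and (6) with fixed $J$ and $\kappa$. Then $\mathcal E(\mu)\to0$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the claim holds. A superscript $N$ denotes an object of the $N$th instance.

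*Part 1: a limit model.* Let $\nu^N_{k,j}$ and $\phi^N_{k,j}$ be the eigenvalues and orthonormal eigenvectors of $P_k$, ordered by decreasing modulus and padded with zeros. Then $|\nu^N_{k,j}|\le L/\sqrt j$.

Attach the following coordinates to each vertex $v$: its index divided by $N$, the value $1_{\mathcal U}(v)$, the vector $\alpha_v$, the $2J$ marks in (6), and all the numbers $\nu^N_{k,j}\phi^N_{k,j}(v)$. A uniform vertex then defines a probability measure on the compact metrizable space $[-L,L]^{\mathbb N}$.

Pass to a subsequence along which these measures converge weakly, and along which $d$, $R$, $Np_{\min}$ and every $\nu^N_{k,j}$ converge. We keep the symbols $d,R,\vartheta$ for the limits and put $\underline p=\lim Np_{\min}>0$. By Skorokhod's representation theorem, there are uniform vertices $v_N$ on one probability space $\Omega$ whose attached coordinates converge almost surely.

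Identify a vector $f$ with $f(v_N)\in L^2(\Omega)$. Then $P_k$ becomes the integral operator with kernel

$$K_k^N(\omega,\omega')=NP_k(v_N(\omega),v_N(\omega'))=\sum_j\nu^N_{k,j}\phi^N_{k,j}(\omega)\phi^N_{k,j}(\omega').$$

Whenever $\nu_{k,j}=\lim\nu^N_{k,j}$ is nonzero, $\phi^N_{k,j}$ converges boundedly to some $\phi_{k,j}$. For each $k$ these limits are orthonormal. The terms with $j>m$ together have operator norm at most $L/\sqrt m$. Thus $K_k^N$ converges in operator norm to the Hilbert–Schmidt operator

$$K_k=\sum_{j:\,\nu_{k,j}\ne0}\nu_{k,j}\,\phi_{k,j}\otimes\phi_{k,j}.$$

The kernels are uniformly bounded, so they also converge weakly in $L^2(\Omega^2)$.

Let $\chi(\omega,\omega')$ indicate that exactly one of the two points is a user. Define

$$M(\omega,\omega')=\chi(\omega,\omega')\,\alpha(\omega)^\top\alpha(\omega').$$

The finite versions of $\chi$ and $M$ converge boundedly almost everywhere. Hence the following pointwise relations pass to the limit:

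$$K_1(\omega,\omega')=K_0(\omega,\omega')M(\omega,\omega'),\qquad\underline p\,\chi\le K_0\le L\chi.\tag{9}$$

Let $\mathsf C$ project onto the orthogonal complement of $1_{\mathcal U}$ and $1_{\mathcal I}$, and put $M^\circ=\mathsf CM\mathsf C$. Its finite versions converge in Hilbert–Schmidt norm. Their nonzero eigenvalues are $\pm\sigma/N$, where $\sigma$ runs over the nonzero singular values of $\mu^\circ$. By (C), each nonzero eigenvalue of $M^\circ$ has modulus at least

$$s:=(1+\gamma)(1+R)\sqrt d\,/\,\underline p.\tag{10}$$

*Part 2: the operators are small off the tree functions.* Consider the patterns whose marks are among $1_{\mathcal U}$ and the $2J$ marks in (6). By induction on the pattern, their tree functions stay bounded and converge in $L^2(\Omega)$.

The limits span an algebra $\mathcal A$ of bounded functions. It contains the constants and is invariant under $K_0$ and $K_1$. By the monotone class theorem, its closure is $L^2(\mathcal F)$, where $\mathcal F$ is the $\sigma$-algebra it generates.

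Let $\Pi=\mathbb E[\,\cdot\mid\mathcal F]$ and $\Pi^\perp=I-\Pi$. The operators $K_k$ are self-adjoint and preserve $L^2(\mathcal F)$, so they commute with $\Pi$. We claim that

$$\|K_k\Pi^\perp\|_{op}\le\vartheta,\qquad k\in\{0,1\}.\tag{11}$$

Otherwise, by compactness, $K_k$ has a unit eigenfunction $\phi$ with $\Pi\phi=0$ and an eigenvalue of modulus greater than $\vartheta$. It is a finite combination of the $\phi_{k,j}$ with that eigenvalue. The same combination of the $\phi_{k,j}^N$ lies in $E_k$ for large $N$. Passing to the limit in (6) gives $\sum_j\langle z_{k,j,J},\phi\rangle^2\ge\kappa$. But the marks belong to $\mathcal A$, so this sum is zero. The contradiction proves (11).

*Part 3: the contraction.* Put $\bar\alpha=\Pi\alpha$, coordinatewise. Jensen's inequality gives $|\bar\alpha|^2\le R$. Since $1_{\mathcal U}\in\mathcal A$, the operator $\Pi M\Pi$ has kernel $\chi(\omega,\omega')\bar\alpha(\omega)^\top\bar\alpha(\omega')$.

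Let $\Delta=M-\Pi M\Pi$, and let $H$ be the operator with kernel $K_0(\omega,\omega')\Delta(\omega,\omega')$. If $D_t$ denotes multiplication by the $t$th coordinate of $\bar\alpha$, then (9) gives

$$H=K_1-\sum_{t=1}^LD_tK_0D_t.$$

Each $D_t$ commutes with $\Pi$, and hence so does $H$. For $f,g$ in the range of $\Pi^\perp$, (11) and the Cauchy–Schwarz inequality give

$$\sum_t|\langle D_tf,K_0D_tg\rangle|\le\vartheta\sum_t\|D_tf\|\,\|D_tg\|\le\vartheta R\|f\|\,\|g\|.$$

It follows that $\|H\Pi^\perp\|_{op}\le(1+R)\vartheta$.

Because $\Pi^\perp\mathsf C=\mathsf C\Pi^\perp=\Pi^\perp$, we have

$$\Pi\Delta\Pi=0,\qquad\Pi^\perp\Delta\Pi^\perp=\Pi^\perp M^\circ\Pi^\perp,\qquad\Pi^\perp M^\circ=\Pi^\perp\Delta\mathsf C.$$

Write $M^\circ=\sum_jm_j\psi_j\otimes\psi_j$, with orthonormal $\psi_j$ and $|m_j|\ge s$. The kernel $\Delta$ vanishes where $\chi=0$. Using (9) and the fact that $H$ commutes with $\Pi$, we obtain

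$$\begin{aligned}
\underline p\,\|\Delta\|_{HS}^2&\le\iint K_0(\omega,\omega')\Delta(\omega,\omega')^2=\operatorname{tr}(H\Delta)=\operatorname{tr}(H\Pi^\perp M^\circ\Pi^\perp)\\
&\le(1+R)\vartheta\sum_j|m_j|\,\|\Pi^\perp\psi_j\|^2\\
&\le\frac{(1+R)\vartheta}{s}\,\|\Pi^\perp M^\circ\|_{HS}^2\ \le\ \frac{1+\gamma/2}{1+\gamma}\;\underline p\,\|\Delta\|_{HS}^2.
\end{aligned}$$

Therefore $\Delta=0$.

*Part 4: return to the finite instances.* We have shown that $M(\omega,\omega')=\bar\alpha(\omega)^\top\bar\alpha(\omega')$ where $\chi=1$. Given $\eta>0$, approximate the coordinates of $\bar\alpha$ by functions $g_t\in\mathcal A$, so that $\sum_tg_t\otimes g_t$ is within $\eta$ of $M$ in $L^2(\{\chi=1\})$.

The $g_t$ involve finitely many patterns and fixed coefficients. For large $N$, their finite versions therefore satisfy $\sum_tg_t^N(u)g_t^N(i)=v^\top x_{u,i}$, with $|v|$ bounded independently of $N$. Since $\lambda\to0$, $K\le L$ and $|\mathcal D|\ge N^2/L^2$, we get $\limsup\mathcal E(\mu)\le L^3\eta^2$. Letting $\eta\to0$ completes the proof. □

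*Proof of Theorem 3.1.* Split the sequence into the instances satisfying (P) and the remaining ones, which satisfy (C). Fix $\eta>0$, and take $J$ and $\kappa$ from Lemma 3.5.

Under (P), Lemmas 3.4 and 3.6 bound the error relative to $\operatorname{av}(\bar e+c\mu)$ by

$$N^{-1/6}+2Le^{-\ell/(2L^2)},$$

with probability at least $1-\eta-o(1)$. This bound does not depend on $\eta$.

Under (C), Lemma 3.7 applies to every sequence of marks satisfying (6). The supremum of $\mathcal E(\mu)$ over such marks therefore tends to zero. By Lemma 3.4, the error is $o(1)$ with probability at least $1-\eta-o(1)$.

Since $\eta$ is arbitrary, both conclusions hold under the independent-batch law. The likelihood-ratio bound transfers them to the true law, and (5) completes the proof. □

*Remark.* TMDR uses $\hat X$ where a plug-in method would use $\hat x\hat x^\top$. The latter counts a user's clicks against themselves, and under (S) the resulting bias does not vanish. Requiring the maps to be injective removes these terms.

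## 4 Limits of Debiasing Under Sparse Data

This section answers three research questions.

- *RQ1*: Can the spectral thresholds be lowered?
- *RQ2*: Can the error decrease polynomially in $N$?
- *RQ3*: Can a consistent estimator give each user bounded influence?

The lower bounds place no restriction on computation. They use $n$ users, $n$ items, and the single target $\operatorname{av}(y)$, which corresponds to $c\equiv1$.

### 4.1 Sharpness of the Thresholds (RQ1)

**Theorem 4.1 (Sharp Thresholds).** *Let $0<\zeta<1$. Choose either (P) or (C), and replace its factor $1+\gamma$ by $\zeta$. There are $L$ and $\delta>0$ with the following property. For all large $n$, every estimator of $\operatorname{av}(y)$ errs by at least $\delta$, with probability at least $1/5$, on some instance satisfying (S) and the modified condition.*

*Proof.* Give every user and item an independent uniform sign, and let $Z_{u,i}$ be the product of the two signs. For $D>0$, $0<a<1$ and $|b|\le1-a$, put

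$$p_{u,i}=\frac Dn(1+aZ_{u,i}),\qquad\mu_{u,i}=\frac{bZ_{u,i}}{1+aZ_{u,i}}=\frac{b(Z_{u,i}-a)}{1-a^2}.\tag{12}$$

Then $\operatorname{av}(y)\to-ab/(1-a^2)$ in probability. Let $\mathbb P_b$ be the law of the data, averaged over the signs. We compare $\mathbb P_b$ with $\mathbb P_{-b}$ when $D(a^2+b^2)<1$.

Let $\mathbb Q$ be the law with click probability $D/n$ and fair labels. Given the signs, the likelihood ratio of one pair against $\mathbb Q$ is $1+Z_{u,i}g_b$. Here $g_b=a+by_{u,i}$ on a click, and $g_b=-aD/(n-D)$ otherwise. For $b'=\pm b$,

$$\mathbb E_{\mathbb Q}g_b=0,\qquad\mathbb E_{\mathbb Q}g_bg_{b'}=t_n/n,\qquad t_n\to t:=D(a^2+bb').$$

Let $Z'$ be an independent copy of $Z$. Then $\sum_{u,i}Z_{u,i}Z'_{u,i}=SS'$, where $S$ and $S'$ are independent sums of $n$ uniform signs. Hence

$$\mathbb E_{\mathbb Q}\Big[\frac{d\mathbb P_b}{d\mathbb Q}\frac{d\mathbb P_{b'}}{d\mathbb Q}\Big]=\mathbb E\prod_{u,i}\Big(1+\frac{t_n}nZ_{u,i}Z'_{u,i}\Big)=\Big(1-\frac{t_n^2}{n^2}\Big)^{n^2/2}\mathbb E\,e^{SS'\operatorname{artanh}(t_n/n)}.$$

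By the central limit theorem, this converges to $\Lambda(t)=e^{-t^2/2}(1-t^2)^{-1/2}$. The required uniform integrability follows from

$$\mathbb Ee^{rSS'/n}\le\mathbb Ee^{r^2S^2/(2n)}\le(1-r^2)^{-1/2}\qquad(|r|<1).$$

The Cauchy–Schwarz inequality now gives

$$\limsup_n\ 4\,\mathrm{TV}(\mathbb P_b,\mathbb P_{-b})^2\le2\Lambda\big(D(a^2+b^2)\big)-2\Lambda\big(D(a^2-b^2)\big).\tag{13}$$

The function $\Lambda$ is even and continuous. So the right side tends to zero if either $a$ or $b$ tends to zero while the other parameters stay fixed.

For (P), the two nonzero singular values of $P$ converge in probability to $D$ and $Da$. Choose $D=4$ and $a$ with $\zeta<a\sqrt D<1$. Then choose $b>0$ small.

For (C), the matrix $\mu$ has a two-dimensional factorization with $R=|b|/(1-a)$. The matrix $\mu^\circ$ has one nonzero singular value, equal to $(1+o_{\mathbb P}(1))\,n|b|/(1-a^2)$. Thus

$$\frac{p_{\min}\sigma_+(\mu^\circ)}{(1+R)\sqrt d}\longrightarrow\frac{|b|\sqrt D}{(1+a)\big(1+|b|/(1-a)\big)}.$$

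Fix $b\sqrt D\in(\zeta,1)$, and take $D$ so large that $b<1$ and $b\sqrt D/(1+b)>\zeta$. Then choose $a>0$ small.

In each case, for a suitable $L$, both priors give probability $1-o(1)$ to the required class. By (13), we can also arrange that $\mathrm{TV}(\mathbb P_b,\mathbb P_{-b})\le1/2$ for large $n$. Under one of the two priors, the estimate then fails to have the sign of the limiting target with probability at least $1/4$. The theorem follows with $\delta=ab/2$. □

*Remark.* For the click model in (12) with unrestricted $\mu$, the two theorems locate the transition exactly. If $Da^2>1$, TMDR is consistent for every $\mu$. If $Da^2<1$, the argument above with small $b$ shows that no estimator is, even when $D$ and $a$ are known. For general matrices, sharpness is a worst-case statement, and particular instances below the thresholds may still be estimable.

### 4.2 Optimal Rate and the Cost of Stability (RQ2 and RQ3)

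**Theorem 4.2 (Rate and Stability).** *Consider the instances (2), all of which satisfy (S), (P) and (C).*

*(a) There is an absolute constant $C$ such that, for large $n$, every estimator of $\operatorname{av}(y)$ errs by at least $\exp(-C\log N/\log\log N)$, with probability at least $1/3$, on one of these instances.*

*(b) For every $B>0$ there is $\delta_B>0$ with the following property. Suppose that $n\ge5$ and that an estimator changes by at most $B/n$ whenever one user's observations are replaced. Then its expected absolute error is at least $\delta_B$ on one of these instances.*

*Proof.* For an integer $k\ge1$, put $D^{(j)}=4+j/k$ for $0\le j\le k$, and let $V_k=\sum_j\binom kj/D^{(j)}$. We define two priors, indexed by a sign $\pm$. Each user independently draws $j$ with probability $\binom kj/(V_kD^{(j)})$, and receives $D_u=D^{(j)}$ and $y_u=\pm(-1)^j$.

The mean label is $\pm g$. The finite-difference formula for $1/x$ gives

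$$g=\frac1{V_k}\sum_j\frac{(-1)^j\binom kj}{D^{(j)}}=\frac{k!\,k^{-k}}{V_k\prod_jD^{(j)}}\ge40^{-k},$$

where we used $V_k\le2^k/4$, $k!k^{-k}\ge e^{-k}$ and $D^{(j)}\le5$.

Next we compare the two laws of one user's observations. The probability of no click is the same under both. Given $m\ge1$ clicks, their positions are uniform and the label is revealed. The total variation distance is therefore

$$\frac1{V_k}\sum_{m=1}^n\Big|\sum_j(-1)^j\binom kjq_m(D^{(j)})\Big|,\qquad q_m(z)=\binom nm\frac{z^{m-1}}{n^m}\Big(1-\frac zn\Big)^{n-m}.$$

The inner sum is a $k$th difference with step $1/k$, so its modulus is at most $k^{-k}\sup_{[4,5]}|q_m^{(k)}|$. Cauchy's estimate on circles of radius $k$ gives

$$\sup_{[4,5]}|q_m^{(k)}|\le k!\,k^{-k}\,e^{k+5}(k+5)^m/m!.$$

Summing over $m$ bounds the distance by $g\epsilon_k$, where $\epsilon_k=5e^{10}(5e^2/k)^k$.

For (a), take $k=\lceil2\log n/\log\log n\rceil$. Then $\epsilon_k=n^{-2+o(1)}$, so the two laws of the full data are at distance at most $n\epsilon_k\to0$. The target is $\pm g+O_{\mathbb P}(n^{-1/2})$, and $g\ge40^{-k}=n^{-o(1)}$. Under one of the priors, any estimator errs by at least $g/2$ with probability at least $1/2-o(1)$.

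For (b), fix $k$ so large that $B\epsilon_k\le1$. Couple the two data sets user by user, so that the expected number of differing users is at most $ng\epsilon_k$. The two expectations of the estimator then differ by at most $Bg\epsilon_k\le g$. The two expectations of the target differ by $2g$. Under one of the priors, the expected absolute error is at least $\delta_B=g/2$. □

*Remark.* Part (a) and Theorem 3.1 show that the minimax error under (S) and (P) is $\exp(-\Theta(\log N/\log\log N))$. Part (b) applies to every average of uniformly bounded per-user terms, each computed from that user's own observations. Clipping or normalization that enforces such a bound leaves an error that additional users do not remove.

## 5 Related Work

### 5.1 Debiasing in Recommendation

The DR estimator originates with Robins et al. [17]. Schnabel et al. [18] and Wang et al. [22] developed propensity weighting and DR learning for recommendation. MRDR [7], StableDR [11] and BADR [16] address the variance and instability caused by small propensities. Their unbiasedness statements assume an accurate propensity or imputation model. Theorem 3.1 instead assumes structure in one of the two true matrices, and it accounts for all estimation from the data.

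### 5.2 Latent Factor Models with Missing Data

Ma and Chen [12] estimate propensities by matrix completion. The closest DR result that we know is due to Abadie et al. [1], who estimate average effects in latent factor models. They assume propensities bounded away from zero, and their consistency result requires a consistent estimate of at least one of the two matrices. Neither is available under (S).

Cheng and Ge [4] recover low-rank matrices under unknown nonuniform sampling, with a growing number of observations per row. At bounded degree, Bordenave et al. [3] obtain partial recovery under uniform sampling. Zhang et al. [24] study one-sided completion from very few entries per row. Our target is the ideal loss under unknown nonuniform sampling, and its error tends to zero at bounded degree.

### 5.3 Sparse Random Graphs and Proof Techniques

The closest technical predecessor is Abbe, Li and Sly [2]. They combine weak spectral information with weighted star counts on held-out edges to learn a graphon above the Kesten–Stigum threshold. Our Step 4 and Lemma 3.6 build on this idea. Their theorem assumes equal expected degrees and simple leading eigenvalues, and it recovers the graphon up to relabeling. We need neither assumption, and our target depends on unobserved labels at specified pairs. The main further step is Lemma 3.7, which gives consistency when the click matrix itself has no low-rank structure.

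Weak recovery at this threshold is known in many models [13, 19]. We prove Lemma 3.5 directly to obtain the uniform statement needed here. Its use of self-avoiding paths follows Massoulié [13], and its seed calculation is related to [8, 9]. The spectral limit construction is in the spirit of Szegedy [20]. The link between tree counts and invariant $\sigma$-algebras appears in Grebík and Rocha [6].

Fitting inverse propensities through a quadratic objective follows the Riesz regression approach [5]. The use of imperfect proxies for latent confounders is related to proximal inference [14]. Theorem 4.1 adapts the second-moment method for block models [10, 15], and Theorem 4.2 adapts moment matching from the estimation of unseen species [23].

## 6 Conclusion

With a bounded expected number of clicks per user, neither propensities nor imputations can in general be learned accurately. We showed that, in the regime (S), the ideal loss can still be estimated consistently if either true matrix has bounded rank and satisfies its spectral condition. One estimator covers both cases, and the leading constants of both thresholds are optimal in the worst case. Under the propensity condition, its rate is optimal up to the constant in the exponent.

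The results have several limits. Under (C) alone we prove consistency without a rate. The propensities must be within constant factors of one another, and the learning guarantee concerns a finite set of models fixed in advance. The parameters of TMDR were chosen for an asymptotic proof, and we report no experiments. Finding the rate under (C), allowing heavy-tailed user activity, and developing practical low-order tree corrections remain open.
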